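# A continuum of spectrum degenerate branches over one past: the sharp regularity threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper concerns square integrable functions on branching lines with a common root and a compact set of branches, depending continuously on the branch label. Spectrum gaps allow only countably many different branches, so we replace them by divergence of the logarithmic integral of the spectrum on a small frequency interval. If branches are glued along left half-lines only, there is a dense linear subspace in which the root determines every branch. For branches that separate at one time and are labelled by a cube, such a subspace can have $C^{1,\varpi}$ dependence on the label if and only if the modulus $\varpi$ is not Hölder. The construction also gives a nonlinear causal diffeomorphism of $L_2(\mathbf R)$, $C^1$-close to the identity, that makes all signals of a given $\sigma$-compact set degenerate.

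**Keywords:** branching lines, spectrum degeneracy, extrapolation, causal filters, convex integration.

**MSC:** 42A38, 42B30, 93E10, 94A20.

## 1 Introduction

This paper studies how many different predictable futures can be attached to one past. The setting is deterministic, and the signals are complex valued.

Let us recall the known results. A signal with a spectrum gap is determined by its past. The same is true in classes where the spectrum is small enough for its logarithmic integral to diverge [6]; explicit predictors for a degeneracy at a single frequency are given in [5]. Dokuchaev [3] represented a function on a branching line by $m$ signals coinciding on half-lines. He showed that a small common correction gives each of these signals its own gap, so that the root determines all the branches. In [4], this was extended to more general gluing rules. In both papers, $m$ is finite.

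The motivating model in [3] is a set of scenarios that diverge at a critical time. Scenarios often depend on a real parameter, and we ask whether the density theorem of [3] survives for a continuum of branches. With gaps it does not, since different branches need disjoint gaps (Proposition 1). For the logarithmic degeneracy there is an obstruction as well: the logarithmic integral is subharmonic in a complex parameter on which the branches depend holomorphically. This is the mechanism of Frostman's theorem on exceptional values [10, Ch. II].

It turns out that the answer depends on the smoothness in the parameter. If branches are glued along left half-lines only, density holds for continuous and for $C^1$ dependence. For a single branching time, it holds with any non-Hölder modulus of continuity of the derivative (Theorem 1). On the other hand, on a regular $C^{1,\alpha}$ curve of scenarios the degenerate ones have Hausdorff dimension zero, for every $\alpha>0$ (Theorem 2). The approximation can be carried out by a causal invertible filter (Theorem 3). Topology matters too: a continuous curve of branches that merge again, each degenerate on a bounded frequency interval, is constant (Theorem 4).

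The correction common to all branches is taken from [3]. The addition of small, increasingly fast oscillations follows Nash [13]; see [2] for the contrast between $C^1$ and $C^{1,\alpha}$ in that theory. We also use Hardy martingales [9] and a lacunary substitution of the kind used by Bourgain [1]. Many-valued generalized analytic continuations, a related subject, are constructed in [7, 14] in terms of pluripolar hulls. We know of no earlier density theorem or regularity threshold for a continuum of degenerate branches.

## 2 Definitions

We write $L_2=L_2(\mathbf R)$, with the norm $\|\cdot\|$, and $X(\omega)=(\mathcal Fx)(\omega)=\int e^{-i\omega t}x(t)\,dt$. Derivatives with respect to labels or signals are denoted by $\partial$ and are taken over the real field. Let $\Pi(d\omega)=\pi^{-1}(1+\omega^2)^{-1}d\omega$.

Fix a nonempty bounded open interval $J$, which may be arbitrarily short. For $x\in L_2^m$, set
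$$\Lambda(x)=\int_J\log|X(\omega)|\,d\omega\in[-\infty,\infty),$$
where $|\cdot|$ is the Euclidean norm.

**Definition 1.** A signal $x\in L_2$ is *degenerate* if $\int\log|X|\,d\Pi=-\infty$. It is *degenerate on $J$* if $\Lambda(x)=-\infty$.

The second property implies the first. We use the following classical fact [6, Ch. 11].

**(H)** A degenerate signal that vanishes on a half-line is zero.

A *modulus* is a continuous concave nondecreasing function $\varpi:[0,\infty)\to[0,1]$ with $\varpi(0)=0$ and $\varpi(1)=1$. It is *Hölder* if $\varpi(h)\le Ch^\alpha$ for some $C,\alpha>0$. For instance, a modulus comparable with $h^{1/\log\log(1/h)}$ near zero is not Hölder.

**Definition 2.** Let $D$ be a compact metric space of labels. A *structure set* is a set $\mathcal T\subset D\times D\times\mathbf R$ that contains $D\times D\times\{0\}$. If $\mathcal T=D\times D\times\{0\}$, it is called a *fan*.

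1. $\mathcal L_{\mathcal T}$ is the space of continuous maps $D\ni\lambda\mapsto x_\lambda\in L_2$ such that $x_\lambda=x_\nu$ a.e. on $(-\infty,a)$ whenever $(\lambda,\nu,a)\in\mathcal T$. Its norm is $\max_\lambda\|x_\lambda\|$.
2. For $D=[0,1]^n$, $\mathcal L^1_{\mathcal T}$ is the space of $C^1$ maps in $\mathcal L_{\mathcal T}$, with the $C^1$ norm. Its subspace $\mathcal L^{1,\varpi}_{\mathcal T}$ is defined by the condition $\|\partial x_\lambda-\partial x_\nu\|=O(\varpi(|\lambda-\nu|))$.

Elements of $\mathcal L_{\mathcal T}$ are called *branching processes*. The common restriction of the branches $x_\lambda$ to $(-\infty,0)$ is the *root*. A root is *band-limited* if it is the restriction of a band-limited signal from $L_2$.

**Definition 3.** A *system of weights* is a family $\rho=\{\rho_\lambda\}_{\lambda\in D}$ of measurable functions $\rho_\lambda:J\to[1,\infty]$ with $\int_J\log\rho_\lambda\,d\omega=+\infty$. Let $V(\rho_\lambda)$ be the space of $x\in L_2$ with $\int_J|X|^2\rho_\lambda\,d\omega<\infty$, where $0\cdot\infty=0$. Let $\mathcal U_{\mathcal T,\rho}$ be the linear space of processes in $\mathcal L_{\mathcal T}$ such that $x_\lambda\in V(\rho_\lambda)$ for every $\lambda$.

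The gaps of [3] correspond to weights that are infinite on an interval. Every $x\in V(\rho_\lambda)$ is degenerate on $J$. Indeed, $X=0$ a.e. where $\rho_\lambda=\infty$, and $\log|X|^2\le|X|^2\rho_\lambda-\log\rho_\lambda$ elsewhere.

Let $W_2^1$ be the Sobolev space with $\|y\|_*^2=\|y\|^2+\|dy/dt\|^2$; this norm dominates $\sup|y|$. Let $\|y\|_{1,2}=\|y\|_{L_1}+\|y\|$.

**Definition 4.** A *filter* is a $C^1$ map $p:L_2^m\to[W_2^1]^m$ that is causal: for every $a$, if $x=y$ on $(-\infty,a)$, then $p(x)=p(y)$ on $(-\infty,a)$. We set
$$\|p\|_\varpi=\sup_x\|p(x)\|_*+\sup_x\|\partial p(x)\|+\sup_{0\ne x-y\in L_1}\frac{\|\partial p(x)-\partial p(y)\|}{\varpi(\|x-y\|_{1,2})}.$$
A filter is *elementary* if $p=u+p_+$, where $u$ is a fixed signal with spectrum in $\bar J$, and $p_+$ is a smooth map into a finite-dimensional subspace of $[C_0^\infty(0,\infty)]^m$, bounded together with all its derivatives.

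## 3 The main results

We first record why gaps cannot be used.

**Proposition 1.** *Let $\{x_\lambda\}\in\mathcal L_{\mathcal T}$, and let each $X_\lambda$ vanish on a set of positive measure. Then there are at most countably many different branches. If $D$ is connected, all branches coincide.*

With weights, the density theorem holds again.

**Theorem 1.**

1. *For any $D$ and $\mathcal T$, there is a system of weights $\rho$ such that $\mathcal U_{\mathcal T,\rho}$ is dense in $\mathcal L_{\mathcal T}$.*
2. *For $D=[0,1]^n$ and any $\mathcal T$, there is $\rho$ such that $\mathcal U_{\mathcal T,\rho}\cap\mathcal L^1_{\mathcal T}$ is dense in $\mathcal L^1_{\mathcal T}$.*
3. *If $D=[0,1]^n$, $\mathcal T$ is a fan, and $\varpi$ is not Hölder, there is $\rho$ such that $\mathcal U_{\mathcal T,\rho}\cap\mathcal L^{1,\varpi}_{\mathcal T}$ is dense in $\mathcal L^1_{\mathcal T}$.*

*In each case, the elements with band-limited roots already form a dense subspace.*

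The weights do not depend on the process being approximated. Hence one family of predictors serves the whole dense subspace.

**Corollary 1.** *Let $\rho$ be a system of weights.*

1. *For $\lambda\in D$ and $s\le0$, there are bounded linear operators $\mathcal K_\gamma:L_2(-\infty,s)\to L_2$, depending only on $\rho_\lambda$ and $s$, with the following property. For every process in $\mathcal U_{\mathcal T,\rho}$ with root $r$, we have $\mathcal K_\gamma(r|_{(-\infty,s)})\to x_\lambda$ in $L_2$ as $\gamma\downarrow0$.*
2. *Let $0<\tau<\pi/\Omega$, and let $s$ be a negative integer. Among the processes in $\mathcal U_{\mathcal T,\rho}$ whose root is the restriction of a signal with spectrum in $[-\Omega,\Omega]$, each is determined by the samples $\{r(\tau k)\}_{k\le s}$.*

The restriction on $\varpi$ in Theorem 1 cannot be weakened, even for the weaker notion of degeneracy.

**Theorem 2.** *Let $\varpi$ be Hölder, and let $\{x_\lambda\}\in\mathcal L^{1,\varpi}_{\mathcal T}$.*

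1. *If $D=[0,1]$, then the set of $\lambda$ such that $x_\lambda$ is degenerate and $\partial x_\lambda\neq0$ has Hausdorff dimension zero.*
2. *If $D=[0,1]^n$ and all branches are degenerate, then they all coincide.*

A nonzero stable causal linear time-invariant filter cannot make a nondegenerate signal degenerate, since (H) forces its transfer function to have a finite logarithmic integral. Nonlinear time-varying filters behave differently.

**Theorem 3.** *Let $K\subset L_2$ be $\sigma$-compact, let $\varepsilon\in(0,1)$, and let $\varpi$ be a non-Hölder modulus. There is a filter $p$ with $\|p\|_\varpi\le\varepsilon$ such that $\mathcal N=\mathrm{id}+p$ has the following properties.*

1. *$\mathcal N$ is a $C^1$ diffeomorphism of $L_2$. For every $a$, we have $\mathcal Nx=\mathcal Ny$ on $(-\infty,a)$ if and only if $x=y$ on $(-\infty,a)$.*
2. *$\mathcal Nx$ is degenerate on $J$ for every $x\in K$.*

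*For a Hölder modulus there is no such filter, even for $K=\{\lambda b:0\le\lambda\le1\}$ with $0\ne b\in C_0^\infty(0,\infty)$.*

**Example 1.** The set $K=\{x\in W_2^1:\ tx(t)\in L_2\}$ is $\sigma$-compact in $L_2$. Thus a single causal filter makes all Schwartz signals degenerate, changes each of them by at most $\varepsilon$ in the uniform norm, and preserves all branching times exactly. The filter cannot do this for all of $L_2$, because $\mathcal N$ is onto.

For finitely many branches, [3] also allows gluing along right half-lines. For a continuum of branches this has to be excluded in Theorem 1.

**Theorem 4.** *Let $[0,1]\ni\lambda\mapsto x_\lambda\in L_2$ be continuous, and let all $x_\lambda$ coincide outside a fixed bounded time interval. If each $x_\lambda$ is degenerate on some bounded frequency interval, possibly depending on $\lambda$, then all $x_\lambda$ coincide.*

## 4 Proofs

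*Proof of Proposition 1.* If $X_\lambda$ and $X_\nu$ vanish on a common set of positive measure, then $x_\lambda=x_\nu$ by (H). So the zero sets for different branches are disjoint up to null sets, and there are at most countably many of them. A countable connected subset of $L_2$ is a point. $\square$

Theorems 1 and 3 rest on two lemmas. The first works at a single frequency; the variables $z_j$ in it will later become time delays.

Let $\mathbf T$ be the unit circle, and let $\mathbf P$ and $\mathbf E$ refer to the normalized Lebesgue measure on a power of $\mathbf T$. For an integer vector $k$, we write $k\succ0$ if $k\ne0$ and its last nonzero coordinate is positive. For a function $Q(w,z)$, regarded as a map from $w\in\mathbf C^m$ into $L_2(dz)$, put
$$[Q]=\sup_w\|Q(w)\|+\sup_w\|\partial Q(w)\|+\sup_{w\ne w'}\frac{\|\partial Q(w)-\partial Q(w')\|}{\varpi(|w-w'|)}.$$

**Lemma 1.** *Let $\varpi$ be non-Hölder, $m\ge1$, $R,N>0$ and $\varepsilon\in(0,1)$. There exist $L\ge1$, $\gamma\in(0,1)$, and a finite sum*
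$$Q(w,z)=\sum_kc_k(w)z^k,\qquad z=(z_0,\dots,z_L)\in\mathbf T^{L+1},$$
*with the following properties. The maps $c_k:\mathbf C^m\to\mathbf C^m$ are smooth and bounded together with all derivatives, $c_k$ is constant unless $k\succ0$, $[Q]\le\varepsilon$, and*
$$\mathbf E\log(\gamma+|w+Q(w,z)|)\le-N\qquad\text{for }|w|\le R.$$

*Proof.* Identify $\mathbf C^m$ with $\mathbf R^{2m}$. Put $d=\sqrt{2m}$ and $\varepsilon_0=\varepsilon/9$.

*Step 1. Building blocks.* Let $a,b>0$, and let $A\subset\mathbf T$ be an arc of measure $a/(a+b)$. Let $\Phi$ be the outer function with $|\Phi|=e^{-b}$ on $A$ and $|\Phi|=e^a$ elsewhere. Since $\log|\Phi|$ has mean zero, we can normalize $\Phi(0)=1$. Then $\Phi-1$ has only positive frequencies, and
$$|\Phi-1|\le2e^a,\qquad \mathbf E|\Phi-1|^2=\mathbf E|\Phi|^2-1\le e^{2a}-1.\tag{1}$$

For $j\ge1$, fix a smooth function $\chi_j$ with values in $[0,1]$ and compact support in $(-\frac12,\frac12)^{2m}$, equal to $1$ on a concentric cube of volume $1-2^{-j-2}$. This cube is called the *core*. Put $\psi_j(w)=\chi_j(w)w$, and let $C_j\ge1$ bound $\psi_j$ and its first two derivatives.

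For a cube $S$ of generation $j$, with side $\ell_j$ and centre $w_S$, put
$$\psi_S(w)=\ell_j\psi_j\big((w-w_S)/\ell_j\big),$$
and let $S^\circ$ be the rescaled core. Thus $\psi_S(w)=w-w_S$ on $S^\circ$, and $|\psi_S|\le d\ell_j/2$.

*Step 2. Parameters.* Choose $\eta\in(0,1)$ with $C_1(e^{2\eta}-1)^{1/2}\le\varepsilon_0$. Then choose $L$ with
$$L\eta/16>N+R+2+\log(5d).\tag{2}$$
Let $M_0=0$ and $\ell_1=1$. Let $\mathcal S_1$ consist of the unit lattice cubes that meet the ball $|w|\le R+d$.

Suppose that $M_{j-1}$ and $\mathcal S_j$ have been chosen. Put $a_1=\eta$, and $a_j=(1-2^{-j})M_{j-1}$ for $j\ge2$. For a number $M_j$ to be selected, put
$$b_j=M_j-M_{j-1},\qquad\kappa_j=\frac{a_j}{a_j+b_j},\qquad\ell_{j+1}=e^{-M_j}.$$
Select $M_j\ge\max(1,2M_{j-1})$ so that the following conditions hold.

- (a) Disjoint cubes of side $\ell_{j+1}$ can fill at least the fraction $1-2^{-j-2}$ of a core of generation $j$.
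- (b) $\kappa_j\,\#\mathcal S_j\le1$. For $j=1$, also $(R+7d)^2\kappa_1\,\#\mathcal S_1\le\varepsilon_0^2$.
- (c) $C_{j+1}\,\ell_{j+1}^{\,2^{-j-1}}\le2^{-j-1}\varepsilon_0\,\varpi(\ell_{j+1})$.

Conditions (a) and (b) hold for all large $M_j$. Condition (c) holds for arbitrarily large $M_j$, since $\limsup_{h\to0}\varpi(h)/h^\alpha=\infty$ for every $\alpha>0$.

Let $\mathcal S_{j+1}$ consist of the cubes from (a), placed in the same pattern in every core of generation $j$. The union $G_j$ of the cores of generation $j$ has the same pattern in each cube of $\mathcal S_1$. It occupies there at least the fraction $\prod_{i\ge1}(1-2^{-i-2})^2\ge\frac12$.

By (b), we can assign to the cubes $S\in\mathcal S_j$ disjoint arcs $A_S$ of measure $\kappa_j$. Let $\Phi_S$ be the function of Step 1 for $a_j$, $b_j$ and $A_S$. For $S\in\mathcal S_j$ with ancestors $S_1\supset\dots\supset S_j=S$, set
$$E_S=\{z:\ z_i\in A_{S_i},\ 1\le i\le j\},\qquad g_S(z)=\mathbb I_{E_S}(z)\prod_{i=1}^j\Phi_{S_i}(z_i).$$
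Then $|g_S|=e^{-M_j}=\ell_{j+1}$ on $E_S$. Moreover, $\kappa_1\ge\eta/(2M_1)$, and $\kappa_i\ge(1-2^{-i})M_{i-1}/M_i$ for $i\ge2$. Hence
$$\mathbf P(E_S)=\kappa_1\cdots\kappa_j\ge\frac{\eta}{4M_j}.\tag{3}$$

*Step 3. The oscillating part.* For $S\in\mathcal S_j$, let $h_S(z)=g_{S_{j-1}}(z)(\Phi_S(z_j)-1)$, with $g_{S_0}=1$. Define
$$P_j(w,z)=\sum_{S\in\mathcal S_j}\psi_S(w)h_S(z),\qquad f(w,z)=w+\sum_{j=1}^LP_j(w,z).$$
Let $H_j=\max_{S\in\mathcal S_j}\|h_S\|$. By (1), $H_1\le(e^{2\eta}-1)^{1/2}$, and
$$|h_S|\le2e^{a_j-M_{j-1}}=2\ell_j^{\,2^{-j}}\le2\qquad(j\ge2).\tag{4}$$

The functions $\psi_S$ of one generation have disjoint supports. So $\|P_j(w)\|$, $\|\partial P_j(w)\|$ and $\ell_j\|\partial^2P_j(w)\|$ are at most $C_jH_j$. Concavity gives $\min(1,h/\ell_j)\le\varpi(h)/\varpi(\ell_j)$, and therefore $[P_j]\le4C_jH_j/\varpi(\ell_j)$. By (4), (c) and the choice of $\eta$,
$$\sum_j[P_j]\le4\varepsilon_0+8\varepsilon_0\sum_{j\ge2}2^{-j}=8\varepsilon_0.\tag{5}$$

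Let $S\in\mathcal S_j$ and $z\in E_S$. On $S^\circ$, the map $w\mapsto w+\sum_{i\le j}P_i(w,z)$ is affine, with the scalar slope $1+\sum_{i\le j}h_{S_i}(z)=g_S(z)$. By (4), the remaining terms satisfy
$$\sum_{i>j}|P_i|\le d\sum_{i>j}\ell_i\le2d\ell_{j+1}.$$
It follows that
$$|f(w,z)-f(w',z)|\le5d\,e^{-M_j}\qquad(w,w'\in S^\circ,\ z\in E_S).\tag{6}$$

*Step 4. The common correction.* Let $\theta=\theta(z_0)$ be a measurable function uniformly distributed on $[0,1)^{2m}$. Let $E=\bigcup_{S\in\mathcal S_1}E_S$. For $z\in E$, the cubes $S$ of generations $1,\dots,L$ with $z\in E_S$ are nested, because the arcs of each generation are disjoint. Let $S(z)$ be the smallest of these cubes. Set
$$u(z)=\mathbb I_E(z)\big(\theta-f(w_{S(z)},z)\big),\qquad Q_0(w,z)=u(z)+\sum_{j=1}^LP_j(w+\theta,z).$$

We have $|\theta|\le d$, $|w_{S(z)}|\le R+2d$, $|P_1|\le3d$ and $\sum_{j\ge2}|P_j|\le d$. Hence $|u|\le R+7d$, and $\|u\|\le\varepsilon_0$ by (b). The bounds leading to (5) hold for each value of $z_0$, so $[Q_0]\le\varepsilon$.

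The function $P_j(w+\theta,z)$ depends only on $z_0,\dots,z_j$ and has only positive frequencies in $z_j$. Thus the $k$-th Fourier coefficient of $Q_0$ is independent of $w$ unless $k\succ0$. All the coefficients are smooth in $w$, and constant outside a compact set.

Fix $|w|\le R$. Suppose that $w+\theta\in S^\circ$ and $z\in E_S$ for some $S\in\mathcal S_j$. Then $w_{S(z)}\in S^\circ$ and
$$w+Q_0(w,z)=f(w+\theta,z)-f(w_{S(z)},z).$$
We have $\mathbf P(w+\theta\in G_j)\ge\frac12$, and $\theta$ is independent of $z_1,\dots,z_L$. By (3) and (6), the variable $\xi=|w+Q_0|/(5d)$ satisfies $\mathbf P(\xi\le e^{-M_j})\ge\eta/(8M_j)$. Consequently,
$$\mathbf E\log^-\xi=\int_0^\infty\mathbf P(\xi\le e^{-t})\,dt\ge\sum_{j=1}^L(M_j-M_{j-1})\frac{\eta}{8M_j}\ge\frac{L\eta}{16}.$$
Also, $\mathbf E\log^+\xi\le\mathbf E\xi\le R+1$. By (2), $\mathbf E\log|w+Q_0|<-N-1$.

By monotone convergence and compactness of the ball, there is $\gamma\in(0,1)$ such that $\mathbf E\log(\gamma+|w+Q_0|)<-N-1$ for all $|w|\le R$. Take for $Q$ a sufficiently long rectangular partial sum of the Fourier series of $Q_0$ in $z$. Partial sums do not increase $[\cdot]$, and they converge in $L_2(dz)$ uniformly for $|w|\le R$. Since $\log(\gamma+|\cdot|)$ is Lipschitz, $Q$ has all the required properties. $\square$

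**Lemma 2.** *Let $\varpi$ be non-Hölder, let $K\subset L_2^m$ be compact, and let $N,\varepsilon>0$. There exist an elementary filter $q=u+q_+$ and $\delta>0$ such that $\|q\|_\varpi\le\varepsilon$, $\|u\|\le\varepsilon$, and*
$$\Lambda(x+q(x)+y)<-N\qquad\text{for }x\in K,\ \|y\|\le\delta.$$

*Proof.* The functional $\Lambda$ is the infimum over $\gamma>0$ of the continuous functionals $\int_J\log(\gamma+|X|)\,d\omega$. So it is upper semicontinuous, and by compactness it suffices to treat $y=0$.

Let $B=\max_K\|X\|$ and $R=1+B\sqrt{2/|J|}$. Choose $N_0>0$ with
$$N_0|J|/2>N+|J|+B|J|^{1/2}+3.\tag{7}$$
Take $Q$, $L$, $\gamma$ from Lemma 1 for $R$, $N_0$ and a small $\varepsilon_1\in(0,1)$.

For $\tau>0$ and a finite partition of $J$ into intervals $J_l$, put
$$w_l(x)=\frac1{|J_l|}\int_{J_l}\mathcal F(x\mathbb I_{[-\tau,\tau]})\,d\omega,\qquad X^\sharp=\sum_lw_l(x)\mathbb I_{J_l}.$$
Then
$$|w_l(x)|\le\|x\|_{L_1},\qquad\sum_l|J_l|\,|w_l(x)|^2\le\|X\|^2=2\pi\|x\|^2.\tag{8}$$
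As $\tau\to\infty$ and the mesh tends to zero, $X^\sharp\to X$ in $L_2(J)$ uniformly on $K$. Fix $\tau$ and the partition so that $\|X-X^\sharp\|_{L_1(J)}\le\gamma$ on $K$.

Let $v_l=\mathcal F^{-1}\mathbb I_{J_l}$, and let $\beta\in C_0^\infty(-\frac12,\frac12)$ equal $1$ near zero. For large $T$, and for $k$ occurring in $Q$, put $t_k=\sum_{j=0}^Lk_jT^{j+1}$ and
$$v_{kl}(t)=\begin{cases}v_l(t-t_k)\,\beta((t-t_k)/T),&k\succ0,\\ v_l(t-t_k),&\text{otherwise}.\end{cases}$$
Define
$$q(x)=\sum_{k,l}c_k(w_l(x))\,v_{kl}.$$
The terms for which $k\succ0$ fails form a fixed signal $u$ with spectrum in $\bar J$. For $k\succ0$ and large $T$, we have $t_k\ge T>2\tau$, so $v_{kl}$ is supported in $(\tau,\infty)$. The numbers $w_l(x)$ depend only on $x|_{[-\tau,\tau]}$. Thus $q$ is causal and elementary.

As $T\to\infty$, we have $\|v_{kl}-v_l(\cdot-t_k)\|_*\to0$, and $|t_k-t_{k'}|\to\infty$ for $k\ne k'$. The $v_l$ have disjoint spectra. By the Riemann–Lebesgue lemma, the Gram matrix of $\{v_{kl}\}$ in $W_2^1$ tends to the diagonal matrix with entries $\frac1{2\pi}\int_{J_l}(1+\omega^2)\,d\omega$. Hence, for large $T$ and all $a_{kl}\in\mathbf C^m$,
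$$\Big\|\sum_{k,l}a_{kl}v_{kl}\Big\|_*^2\le C_J\sum_l|J_l|\sum_k|a_{kl}|^2,$$
where $C_J$ depends only on $J$. By Parseval's identity on $\mathbf T^{L+1}$ and (8), this gives
$$\|q(x)\|_*^2\le C_J|J|\varepsilon_1^2,\qquad\|\partial q(x)y\|_*^2\le2\pi C_J\varepsilon_1^2\|y\|^2,$$
$$\|(\partial q(x)-\partial q(x'))y\|_*^2\le2\pi C_J\varepsilon_1^2\,\varpi(\|x-x'\|_{L_1})^2\|y\|^2.$$
The first bound also holds for $u$. So the norm conditions hold if $\varepsilon_1$ is small enough in terms of $\varepsilon$ and $J$.

Let $z_T(\omega)=(e^{-iT\omega},\dots,e^{-iT^{L+1}\omega})$, so that $z_T(\omega)^k=e^{-it_k\omega}$. For $x\in K$, $w_l=w_l(x)$ and $\omega\in J_l$,
$$\mathcal F(x+q(x))(\omega)=w_l+Q(w_l,z_T(\omega))+e(\omega),$$
where $\|e\|_{L_1(J)}\le2\gamma$ for large $T$, uniformly on $K$. Put $h(w,z)=\log(\gamma+|w+Q(w,z)|)$. Since $\log|a+e|\le\log(\gamma+|a|)+|e|/\gamma$, we get
$$\Lambda(x+q(x))\le2+\sum_l\int_{J_l}h(w_l,z_T(\omega))\,d\omega.$$

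As $T\to\infty$, the $l$-th integral tends to $|J_l|\,\mathbf Eh(w_l,z)$, uniformly for bounded $w_l$. Indeed, the corresponding limit is immediate for characters of $\mathbf T^{L+1}$, and it extends to compact sets of continuous functions by uniform approximation.

We have $\mathbf Eh(w,z)\le|w|+1$ for all $w$, and $\mathbf Eh(w,z)\le-N_0$ for $|w|\le R$. By (8), $|X^\sharp|\le R$ on at least half of $J$. For large $T$, it follows from (7) that
$$\Lambda(x+q(x))\le3-N_0|J|/2+|J|+B|J|^{1/2}<-N.\qquad\square$$

*Proof of Theorem 1.* Let $\mathcal B=\mathcal L_{\mathcal T}$ in case 1, and $\mathcal B=\mathcal L^1_{\mathcal T}$ in cases 2 and 3. In cases 1 and 2, fix any non-Hölder modulus.

The space $\mathcal B$ is separable. Choose a sequence $x^1,x^2,\dots$ all of whose tails are dense in $\mathcal B$. By adding the same small signal to all branches of $x^i$, we may assume that one branch, and hence the root, is band-limited. In case 3, polynomial approximation in $\lambda$ allows us to assume instead that
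$$x^i_\lambda=(\text{a fixed band-limited signal})+\sum_l\phi_l(\lambda)b_l,\tag{9}$$
where the sum is finite, $\phi_l\in C^\infty(D)$, and $b_l\in C_0^\infty(0,\infty)$.

We modify the sequence in stages. At stage $j$, let $\mathbf x_\lambda\in L_2^j$ be formed by the current versions of $x^1_\lambda,\dots,x^j_\lambda$. Apply Lemma 2 with $m=j$, $K=\{\mathbf x_\lambda:\lambda\in D\}$ and $N=j(1+|J|)$ to get $q_j=u_j+q_{j,+}$ and $\delta_j$. Replace $\mathbf x_\lambda$ by $\mathbf x_\lambda+q_j(\mathbf x_\lambda)$.

By causality, the new processes satisfy the constraints $\mathcal T$. They belong to $\mathcal B$, and the form (9) is preserved. By the chain rule, the norm of the correction in $\mathcal B^j$ is at most $\|q_j\|_\varpi$ times a constant known before $q_j$ is chosen. In case 3, the same holds for its $C^{1,\varpi}$ norm. Here we use that, by (9), $\mathbf x_\lambda$ is Lipschitz for $\|\cdot\|_{1,2}$ and has a Lipschitz derivative, and that $\varpi(Ch)\le C\varpi(h)$ for $C\ge1$.

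We can therefore make these norms, and $\|u_j\|$, at most $2^{-j}\min(1,\delta_1,\dots,\delta_{j-1})$. The versions of $x^i$ then converge to a process $\widehat x^i$ with $\|\widehat x^i-x^i\|_{\mathcal B}\le2^{1-i}$. So $\{\widehat x^i\}$ is dense in $\mathcal B$, and it lies in $\mathcal L^{1,\varpi}_{\mathcal T}$ in case 3. The root of $x^i$ has been changed by a convergent series of signals with spectrum in $\bar J$, so it is still band-limited.

The corrections made after stage $j$ add up to at most $\delta_j$. Hence $\sigma_{\lambda,j}=\sum_{i\le j}|\widehat X^i_\lambda|^2$ satisfies
$$\int_J\log(\gamma_{\lambda,j}+\sigma_{\lambda,j})\,d\omega<-j(1+|J|)$$
for some $\gamma_{\lambda,j}>0$. Define
$$\rho_\lambda=1+\sum_{j\ge1}\frac{e^{-j}}{\gamma_{\lambda,j}+\sigma_{\lambda,j}}.$$
Keeping only the $j$-th term gives $\int_J\log\rho_\lambda\,d\omega\ge j$ for every $j$. So $\rho$ is a system of weights. Finally,
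$$\int_J|\widehat X^i_\lambda|^2\rho_\lambda\,d\omega\le\|\widehat X^i_\lambda\|^2\Big(1+\sum_{j<i}\gamma_{\lambda,j}^{-1}\Big)+|J|\sum_{j\ge i}e^{-j}<\infty.$$
Thus the linear span of $\{\widehat x^i\}$ lies in $\mathcal U_{\mathcal T,\rho}$ and has the required properties. $\square$

*Proof of Corollary 1.* The space $V(\rho_\lambda)$ is a Hilbert space with the squared norm $\|x\|^2+\int_J|X|^2\rho_\lambda\,d\omega$. The restriction operator $A:V(\rho_\lambda)\to L_2(-\infty,s)$ is bounded, and it is injective by (H). Take the Tikhonov regularization $\mathcal K_\gamma=(A^*A+\gamma)^{-1}A^*$. By the spectral theorem, $\mathcal K_\gamma A$ tends strongly to the identity. This proves statement 1.

By [8, 15], a signal in $L_2$ with spectrum in $[-\Omega,\Omega]$ is determined by its samples at $\tau k$, $k\le s$, when $\tau<\pi/\Omega$. So the samples determine the root, and statement 1 applies. $\square$

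In the proofs of Theorems 2 and 4, we use a jointly Borel version of $X_\lambda(\omega)$. It is obtained as the pointwise limit of step approximations in $\lambda$ with summable uniform $L_2$ errors. For jointly measurable sets $E_\lambda$, a probability measure $\Pi_0$ and a finite measure $\mu$, the Cauchy–Schwarz inequality gives
$$\Big(\int\Pi_0(E_\lambda)\,\mu(d\lambda)\Big)^2\le\iint\Pi_0(E_\lambda\cap E_\nu)\,\mu(d\lambda)\,\mu(d\nu).\tag{10}$$

*Proof of Theorem 2.* Let $D=[0,1]$, $\varpi(h)\le Ch^\alpha$, and $y_\lambda=\partial x_\lambda$. Then
$$\|X_\nu-X_\lambda-(\nu-\lambda)Y_\lambda\|_{L_2(\Pi)}\le C|\nu-\lambda|^{1+\alpha}.\tag{11}$$
The set $Z$ in statement 1 is Borel, by upper semicontinuity of the logarithmic integral. Suppose that it has positive dimension. By Frostman's lemma [12, Theorem 8.8], it carries a probability measure $\mu$ such that $\mu(I)\le C|I|^s$ for some $s>0$ and all intervals $I$.

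Choose $A>1$ with $s(A-1)/2\ge1+1/\alpha$. For $r=e^{-j}$, $j\ge1$, put
$$E_\lambda=E_{\lambda,j}=\{\omega:\ |Y_\lambda(\omega)|\ge r,\ |X_\lambda(\omega)|\le r^A\}.$$
If $|\nu-\lambda|\ge4r^{A-1}$, then the function in (11) has modulus at least $|\nu-\lambda|r/2$ on $E_\lambda\cap E_\nu$. By Chebyshev's inequality,
$$\Pi(E_\lambda\cap E_\nu)\le C|\nu-\lambda|^{2\alpha}r^{-2}.$$

Split $[0,1]$ into $O(r^{-2/\alpha})$ intervals $I$ of length at most $r^{2/\alpha}$. Apply (10) on each of them, treating the pairs with $|\nu-\lambda|<4r^{A-1}$ separately:
$$\int_I\Pi(E_\lambda)\,\mu(d\lambda)\le Cr\mu(I)+Cr^{s(A-1)/2}\mu(I)^{1/2}.$$
Since $\sum_I\mu(I)^{1/2}\le Cr^{-1/\alpha}$, we obtain $\int\Pi(E_{\lambda,j})\,\mu(d\lambda)\le Ce^{-j}$. Therefore $\sum_j\Pi(E_{\lambda,j})<\infty$ for some $\lambda\in Z$.

The signal $y_\lambda$ is nonzero and vanishes on $(-\infty,0)$. By (H), $\sum_j\Pi(|Y_\lambda|<e^{-j})<\infty$. Adding the two series gives $\sum_j\Pi(|X_\lambda|\le e^{-Aj})<\infty$. So $x_\lambda$ is not degenerate, a contradiction.

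For statement 2, apply statement 1 on each segment parallel to a coordinate axis. The set where the derivative along the segment is nonzero is open and has dimension zero, so it is empty. $\square$

*Proof of Theorem 3.* Write $K$ as an increasing union of compact sets $K_j$. If $p$ and $q$ are elementary, then so is $p+q\circ(\mathrm{id}+p)$, and
$$\|q\circ(\mathrm{id}+p)\|_\varpi\le C_p\|q\|_\varpi,$$
with $C_p$ independent of $q$. This follows from the chain rule, since $\mathrm{id}+p$ is Lipschitz for $\|\cdot\|_{1,2}$ and $\|p\|_\varpi<\infty$.

Start with $p_0=0$. Take $q_j$ and $\delta_j$ from Lemma 2 for the set $(\mathrm{id}+p_{j-1})K_j$ and $N=j$, and put $p_j=p_{j-1}+q_j\circ(\mathrm{id}+p_{j-1})$. We can arrange that
$$\|p_j-p_{j-1}\|_\varpi\le2^{-j}\min(\varepsilon,\delta_1,\dots,\delta_{j-1}).$$
The limit $p$ is a filter with $\|p\|_\varpi\le\varepsilon$, and $\Lambda(x+p(x))<-j$ on $K_j$ for every $j$. This gives property 2.

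Since $\|\partial p\|\le\varepsilon<1$, the map $\mathcal N$ is a $C^1$ diffeomorphism. Let $R_a$ be multiplication by $\mathbb I_{(-\infty,a)}$. Causality gives $R_ap(x)=R_ap(R_ax)$, and hence
$$\|R_a(p(x)-p(y))\|\le\varepsilon\|R_a(x-y)\|.$$
Property 1 follows.

Finally, let $\varpi$ be Hölder, and let $p$ be a filter with $\|p\|_\varpi<1$. Then $x_\lambda=\mathcal N(\lambda b)$ belongs to $\mathcal L^{1,\varpi}_{\mathcal T}$ for the fan over $[0,1]$, and $\partial x_\lambda=b+\partial p(\lambda b)b\ne0$. By Theorem 2, not all of its branches are degenerate. $\square$

*Proof of Theorem 4.* We use the following consequence of Cartan's estimate [11, Ch. I, Theorem 11]. Let $\omega_0\in\mathbf R$, let $g$ be holomorphic with $|g|\le1$ on $|\zeta-\omega_0|\le2eR$, and let $|g(\omega_0)|\ge e^{-\Delta}$ with $\Delta\ge1$. Then, for $j>0$,
$$\operatorname{mes}\{\omega\in\mathbf R:\ |\omega-\omega_0|\le R,\ |g(\omega)|<e^{-j}\}\le CRe^{-j/\Delta},\tag{12}$$
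with an absolute constant $C$.

The functions $Y_\lambda=X_\lambda-X_0$ are entire, and they are bounded on compact sets uniformly in $\lambda$. Suppose that some $Y_\lambda$ is nonzero. Then there are $\omega_0\in\mathbf R$ and $c\in\mathbf C$ such that the continuous function $\phi(\lambda)=\operatorname{Re}(cY_\lambda(\omega_0))$ takes the values $0$ and $1$. For $v\in[0,1]$, let $\lambda(v)$ be the first point where $\phi=v$. This is a monotone function of $v$, and
$$|Y_{\lambda(v)}(\omega_0)-Y_{\lambda(v')}(\omega_0)|\ge|v-v'|/|c|.$$

Fix an integer $R\ge1$; the constants below may depend on it. Put
$$E_{v,j}=\{\omega:\ |\omega-\omega_0|\le R,\ |X_{\lambda(v)}(\omega)|<e^{-j}\}.$$
On $E_{v,j}\cap E_{v',j}$, we have $|Y_{\lambda(v)}-Y_{\lambda(v')}|<2e^{-j}$. If $|v-v'|\ge e^{-\sqrt j}$, then (12) applies to a fixed multiple of this difference, with $\Delta=C\sqrt j$. So $\operatorname{mes}(E_{v,j}\cap E_{v',j})\le Ce^{-\sqrt j/C}$ for these pairs. The other pairs $(v,v')$ have area at most $2e^{-\sqrt j}$.

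By (10), the series $\sum_j\int_0^1\operatorname{mes}E_{v,j}\,dv$ converges. Thus, for almost every $v$, the signal $x_{\lambda(v)}$ is not degenerate on $[\omega_0-R,\omega_0+R]$ for any integer $R$. This contradicts the assumption. $\square$

## 5 Conclusions and future research

The density and extrapolation theorems of [3] extend to a continuum of branches glued along left half-lines, once spectrum gaps are replaced by weights with a divergent logarithmic integral. For a fan over a cube, the exact obstruction is Hölder continuity of the derivative in the label. Lemma 1 shows where the threshold comes from. Every generation of cubes contributes a fixed amount to the logarithmic integral, while its derivative has size $\ell_j^{2^{-j}}$ at the scale $\ell_j$, with exponents tending to zero.

Two questions remain open. First, Corollary 1 gives no rate of convergence, and it would be useful to relate the best possible rate to the modulus $\varpi$. Second, Theorem 4 concerns degeneracy on bounded frequency intervals. We do not know whether a continuum of merging branches can all be degenerate through decay of their spectra at infinite frequency.
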